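\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{assumption}[defi]{Assumption}
\newcommand{\argmin}{\mathop{\rm arg~min}\limits}
\newcommand{\diag}{\mathop{\rm diag}}

\title{A short proof of the asymptotic properties of the Dantzig selector for a linear model of diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Dantzig selector for the sparse drift matrix of a discretely observed high-dimensional diffusion process. We give a short proof of Fujimori's results on this estimator: $l_q$ consistency for every $q\in[1,\infty]$ with the original constants, variable selection consistency, and asymptotic normality after selection. The proof rests on one elementary lemma, which says that the quasi-likelihood ratio of each coordinate has expectation close to one. This lemma gives both the uniform bound on the gradient and its central limit theorem. No Bernstein inequality for martingales, Orlicz norm, martingale central limit theorem or maximal inequality for the discretization error is needed.
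\end{abstract}

\section{Introduction}
The subject of this paper is the $p$-dimensional diffusion process
\begin{equation}\label{model}
X_t=X_0+\int_0^t\Theta^\top\phi(X_s)\,ds+\sigma W_t .
\end{equation}
Here $W$ is a standard Brownian motion, the map $\phi(x)=(\phi_1(x_1),\ldots,\phi_p(x_p))^\top$ is known, and the sparse matrix $\Theta$ and the matrix $\sigma=\diag(\sigma_1,\ldots,\sigma_p)$ are unknown. The data are $n+1$ equally spaced values of $X$, and $p$ may be much larger than $n$.

The Dantzig selector was introduced for linear regression by Cand\`es and Tao \cite{CT} and analysed further in \cite{BRT}. For continuously observed diffusions in high dimension, support recovery is studied in \cite{BI} and \cite{MPP}, and the Dantzig selector in \cite{CMP}. Fujimori \cite{F} applied the Dantzig selector to discrete observations of (\ref{model}). His main result is that it is $l_q$ consistent uniformly over the coordinates. He deduces that thresholding recovers the support and that refitting on the selected support is asymptotically normal. Our references to \cite{F} are to its arXiv version of 2017.

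The difficulty lies in the gradient of the quasi-likelihood at the true value. In \cite{F} it is split into a martingale and a discretization error. The maximum of the first is bounded by Bernstein's inequality and Orlicz norms, and the maximum of the second by a separate argument. For the limit distribution the gradient is split again and the martingale central limit theorem is applied. Later papers treat other models, including unbounded drifts, with similar divisions. Amorino, Pina and Podolskij \cite{APP} control the martingale and the discretization error on separate events, and note that the latter is easier for a bounded drift. Dexheimer and Jeszka \cite{DJ} separate the two errors for L\'evy-driven Ornstein--Uhlenbeck processes. Fujimori and Tsukuda \cite{FT} combine a martingale maximal inequality with the limit theory of $Z$-estimators.

We replace these separate arguments by one estimate. Let $Z^i$ be the normalized gradient for the $i$-th coordinate, $G$ the Gram matrix and $\Delta_n$ the sampling step. Lemma \ref{key} states that
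\[
\log E\exp\Big(a^\top Z^i-\tfrac12(\sigma_i^0)^2a^\top Ga\Big)
=O\big(\|a\|_1\sqrt{n\Delta_n^2}\big).
\]
Its proof is a computation on a single sampling interval. Taking $a$ of size $\sqrt{\log p}$ bounds all $p^2$ components of the gradients. Taking $a$ fixed gives their Gaussian limit. We obtain Theorems 3.1, 4.6, 4.7, 5.1 and 5.3 of \cite{F}, for the same estimators and with the same constants, under weaker conditions on the model. The tuning parameter needs a lower bound, which \cite{F} uses without stating it; see (\ref{tuning}) and Section 6.

The other ingredients are not new. Exponential compensation is a classical device for tail bounds and for central limit theorems (see \cite[Chapter VIII]{JS} for the latter), and the condition $n\Delta_n^2\to0$ is familiar from \cite{FZ}. The deterministic argument of Section 4.3 is that of \cite{CT,BRT}, as used in \cite{F}. The thresholding argument of Section 5.1 is also standard; see \cite{L,FT}. Beyond elementary probability we quote only a chi-square tail bound and the continuity theorem for moment generating functions.

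Section 2 lists the assumptions, and Section 3 deals with the diffusion coefficients. Section 4 contains the main lemma and the $l_q$ consistency. Variable selection and asymptotic normality are proved in Section 5, and Section 6 collects some remarks.

We write $\|\cdot\|_q$ for the $l_q$ norm, and $v_J$ and $A_{J,J}$ for the restrictions of a vector and a matrix to an index set $J$. Unless stated otherwise, maxima and minima over $i,j$ run over $\{1,\ldots,p\}$, and limits are taken as $n\to\infty$. The letter $C$ denotes a constant, possibly changing from line to line, which depends only on the constants in Assumption \ref{reg}.

\section{Preliminaries}
Let $W$ be a $p$-dimensional standard Brownian motion with respect to a filtration $\{\mathcal F_t\}_{t\ge0}$, where $p=p_n$. Let $X$ be a continuous adapted solution of (\ref{model}) at the true value $(\Theta^0,\sigma^0)$, so that
\[
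X_t^i=X_0^i+\int_0^t(\Theta_i^0)^\top\phi(X_s)\,ds+\sigma_i^0W_t^i,\qquad i=1,\ldots,p.
\]
Put $T_0^i=\{j:\Theta_{ij}^0\ne0\}$ and $S_i=|T_0^i|$. The observation times are $t_k=k\Delta_n$, $0\le k\le n$, and $T_n=n\Delta_n$. We abbreviate
\[
Y_k^i=X_{t_k}^i-X_{t_{k-1}}^i,\quad
w_k^i=W_{t_k}^i-W_{t_{k-1}}^i,\quad
\Phi_k=\phi(X_{t_{k-1}}),
\]
and write $E_{k-1}$ for the conditional expectation given $\mathcal F_{t_{k-1}}$. The quasi-log-likelihood of the $i$-th coordinate is
\[
l_n^i(\theta,\sigma_i)=-\frac1{2T_n}\sum_{k=1}^n
\left\{\log(2\pi\sigma_i^2\Delta_n)+\frac{(Y_k^i-\Delta_n\theta^\top\Phi_k)^2}{\sigma_i^2\Delta_n}\right\}.
\]
The model may depend on $n$, but the positive constants below may not.

\begin{assumption}\label{reg}\leavevmode
\begin{description}
\item[$(i)$] $p\to\infty$, $\log p=o(T_n)$ and $n\Delta_n^2\to0$.
\item[$(ii)$] Every $\phi_j$ satisfies $|\phi_j|\le L$ and is Lipschitz with constant $L'$.
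\item[$(iii)$] $1\le\max_iS_i\le S^*$.
\item[$(iv)$] $K_4\le|\sigma_i^0|\le K_3$ for all $i$, and $K_2\le|\Theta_{ij}^0|\le K_1$ for all $i$ and $j\in T_0^i$.
\end{description}
\end{assumption}

These conditions are implied by those of \cite{F}, which include $\log p=o(\sqrt{T_n})$, $\Delta_n\asymp n^{-\alpha}$ with $\alpha\in(1/2,1)$, and uniform bounds on all moments of $X$. Ergodicity will be needed only in Section 5.2.

We take $n$ so large that $\Delta_n\le1$. Each coordinate of the drift is bounded by $B:=S^*K_1L$. Hence, for all $j$, $k$ and $s\in[t_{k-1},t_k]$,
\begin{equation}\label{incr}
E_{k-1}\big|\phi_j(X_s^j)-\phi_j(X_{t_{k-1}}^j)\big|^2
\le2(L')^2(B^2\Delta_n^2+K_3^2\Delta_n)\le C\Delta_n .
\end{equation}
All estimators below are well defined with probability tending to one, and their values on the remaining event play no role.

\section{Estimators for diffusion coefficients}
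As in \cite{F}, let $\hat\sigma_i=(T_n^{-1}\sum_{k=1}^n(Y_k^i)^2)^{1/2}$.

\begin{thm}\label{diffusion}
Under Assumption \ref{reg}, $\max_i|\hat\sigma_i^2-(\sigma_i^0)^2|\to^p0$.
\end{thm}
\begin{proof}
The variable $R_i=T_n^{-1}\sum_k(w_k^i)^2$ has the law of $\chi_n^2/n$. Thus $P(|R_i-1|\ge\delta)\le2e^{-n\delta^2/8}$ for $0<\delta<1$ \cite[Example 2.11]{W}. Since $\log p=o(n)$, a union bound gives $\max_i|R_i-1|\to^p0$. Moreover $|Y_k^i-\sigma_i^0w_k^i|\le B\Delta_n$, so the triangle inequality in $\mathbb R^n$ gives
\[
\big|\hat\sigma_i-|\sigma_i^0|\sqrt{R_i}\big|\le B\sqrt{\Delta_n}.
\]
The claim follows because $|\sigma_i^0|\le K_3$.
\end{proof}

\section{Estimators for drift coefficients}
The gradient of $l_n^i(\cdot,\hat\sigma_i)$ is
\[
\psi_n^i(\theta)=\frac1{T_n\hat\sigma_i^2}\sum_{k=1}^n\Phi_k(Y_k^i-\Delta_n\theta^\top\Phi_k),
\]
and the Dantzig selector is any measurable choice of
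\[
\hat\Theta_i\in\argmin_{\theta:\ \|\psi_n^i(\theta)\|_\infty\le\gamma_n}\|\theta\|_1 .
\]
We assume that the tuning parameter satisfies
\begin{equation}\label{tuning}
\gamma_n\to0,\qquad
\gamma_n\ge A\sqrt{\frac{\log p}{T_n}}\ \text{ for large }n,\qquad
A:=\frac{K_3^2L^2+8}{K_4^2}.
\end{equation}
Under the conditions of \cite{F}, this includes the order $\log(1+p^2)/\sqrt{T_n}$ used there, with any positive constant factor.

Introduce the residuals $\varepsilon_k^i=Y_k^i-\Delta_n(\Theta_i^0)^\top\Phi_k$ and put
\[
Z^i=\frac1{\sqrt{T_n}}\sum_{k=1}^n\Phi_k\varepsilon_k^i,\qquad
G=\frac1n\sum_{k=1}^n\Phi_k\Phi_k^\top,\qquad
V_n^i=\hat\sigma_i^{-2}G .
\]
The entries of $G$ are bounded by $L^2$, and
\begin{equation}\label{affine}
\psi_n^i(\theta)=\hat\sigma_i^{-2}\big\{T_n^{-1/2}Z^i-G(\theta-\Theta_i^0)\big\}.
\end{equation}

\subsection{The exponential moments of the gradient}
For $a\in\mathbb R^p$ and $\theta=\Theta_i^0+(\sigma_i^0)^2a/\sqrt{T_n}$, the exponential in the next lemma equals the quasi-likelihood ratio $\exp[T_n\{l_n^i(\theta,\sigma_i^0)-l_n^i(\Theta_i^0,\sigma_i^0)\}]$. Its expectation would be exactly one if the data came from the Euler scheme.

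\begin{lem}\label{key}
Under Assumption \ref{reg}, the following holds for all large $n$. For every $i\le p$ and every $a\in\mathbb R^p$ with $\|a\|_1\le\sqrt{T_n}$,
\[
\Big|\log E\exp\Big(a^\top Z^i-\tfrac12(\sigma_i^0)^2a^\top Ga\Big)\Big|
\le C\|a\|_1\sqrt{n\Delta_n^2}.
\]
\end{lem}
\begin{proof}
We have $\varepsilon_k^i=\sigma_i^0w_k^i+r_k$, where
\[
r_k=\sum_{j\in T_0^i}\Theta_{ij}^0\int_{t_{k-1}}^{t_k}\{\phi_j(X_s^j)-\phi_j(X_{t_{k-1}}^j)\}\,ds .
\]
Here $|r_k|\le2B$, and $(E_{k-1}r_k^2)^{1/2}\le C\Delta_n^{3/2}$ by (\ref{incr}) and Minkowski's inequality. The variable $u_k=a^\top\Phi_k/\sqrt{T_n}$ is $\mathcal F_{t_{k-1}}$-measurable, and $|u_k|\le\lambda:=L\|a\|_1/\sqrt{T_n}\le L$. The exponential in the statement is
\[
\prod_{k=1}^nD_ke^{u_kr_k},\qquad
D_k:=\exp\Big(u_k\sigma_i^0w_k^i-\tfrac12(u_k\sigma_i^0)^2\Delta_n\Big).
\]
Given $\mathcal F_{t_{k-1}}$, the law of $w_k^i$ is $N(0,\Delta_n)$. Therefore $E_{k-1}D_k=1$ and $E_{k-1}D_k^2=\exp\{(u_k\sigma_i^0)^2\Delta_n\}\le C$. Since $|u_kr_k|\le2LB$, we also have $|e^{u_kr_k}-1|\le C\lambda|r_k|$. By the Cauchy--Schwarz inequality,
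\[
\big|E_{k-1}[D_ke^{u_kr_k}]-1\big|
=\big|E_{k-1}[D_k(e^{u_kr_k}-1)]\big|
\le C\lambda\Delta_n^{3/2}=:\eta .
\]
The number $\eta$ is deterministic, and $\eta\le1/2$ for large $n$, uniformly in $i$ and $a$. The $k$-th factor of the product is positive and $\mathcal F_{t_k}$-measurable. Conditioning successively for $k=n,\ldots,1$, we see that the expectation of the product lies between $(1-\eta)^n$ and $(1+\eta)^n$. Its logarithm is thus at most $2n\eta\le C\|a\|_1\sqrt{n\Delta_n^2}$ in absolute value.
\end{proof}

\begin{thm}\label{gradient}
Under Assumption \ref{reg} and (\ref{tuning}),
\[
P\Big(\max_i\|\psi_n^i(\Theta_i^0)\|_\infty<\gamma_n\Big)\to1 .
\]
\end{thm}
\begin{proof}
Put $\ell=\sqrt{\log p}$ and $c=K_3^2L^2/2$. For large $n$ we have $1\le\ell\le\sqrt{T_n}$. Lemma \ref{key}, with $a$ equal to $\pm\ell$ times the $j$-th unit vector, then gives
\[
E\exp(\pm\ell Z_j^i)\le\exp\big(c\ell^2+C\ell\sqrt{n\Delta_n^2}\big)\le p^{c+1}
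\]
for large $n$ and all $i,j$. By Markov's inequality and a union bound,
\[
P\Big(\max_{i,j}|Z_j^i|\ge(c+4)\ell\Big)\le2p^2\cdot p^{c+1}\cdot p^{-(c+4)}=2/p .
\]
By Theorem \ref{diffusion}, $\min_i\hat\sigma_i^2\ge K_4^2/2$ with probability tending to one. Since $A=2(c+4)/K_4^2$, the claim follows from (\ref{affine}).
\end{proof}

\subsection{The condition on the Hessian}
We use the same matrix factors as \cite{F}. Factors of these types go back to \cite{BRT,GB,YZ}.

\begin{defi}
For $i\le p$ write $J=T_0^i$, and let $h$ range over the nonzero vectors of $\mathbb R^p$ with $\|h_{J^c}\|_1\le\|h_J\|_1$. For $q\in[1,\infty)$ put
\begin{align*}
\kappa_i&=\inf_h\frac{(S_i\,h^\top V_n^ih)^{1/2}}{\|h_J\|_1},&
F_{q,i}&=\inf_h\frac{S_i^{1/q}\,h^\top V_n^ih}{\|h_J\|_1\|h\|_q},\\
RE_i&=\inf_h\frac{(h^\top V_n^ih)^{1/2}}{\|h\|_2},&
F_{\infty,i}&=\inf_h\frac{(h^\top V_n^ih)^{1/2}}{\|h\|_\infty}.
\end{align*}
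Let $\kappa$, $F_q$, $RE$ and $F_\infty$ be the minima of these quantities over $i$.
\end{defi}

We use the conventions $\inf\emptyset=\infty$ and $x/0=\infty$ for $x>0$. The four minima are finite, since some $S_i\ge1$. The next condition is Assumption 4.5 of \cite{F}.

\begin{assumption}\label{matrix}
$1/\kappa=O_p(1)$. That is, for each $\epsilon>0$ there is $\delta>0$ with $P(\kappa>\delta)\ge1-\epsilon$ for all large $n$.
\end{assumption}

\subsection{The consistency of the drift estimator}
The following theorem contains Theorems 4.6 and 4.7 of \cite{F}.

\begin{thm}\label{lq}
Suppose that Assumption \ref{reg} and (\ref{tuning}) hold. Put $h_i=\hat\Theta_i-\Theta_i^0$ and $M=\max_i\|\Theta_i^0\|_1$. With probability tending to one,
\begin{align}
\max_i\|h_i\|_2^2&<\frac{4M\gamma_n}{RE^2},&
\max_i\|h_i\|_\infty^2&<\frac{4M\gamma_n}{F_\infty^2},\label{slow}\\
\max_i\|h_i\|_1&<\frac{8S^*\gamma_n}{\kappa^2},&
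\max_i\|h_i\|_q&<\frac{4(S^*)^{1/q}\gamma_n}{F_q}\quad(1\le q<\infty).\label{fast}
\end{align}
If Assumption \ref{matrix} also holds, then $\max_i\|h_i\|_q=O_p(\gamma_n)=o_p(1)$ for every $q\in[1,\infty]$.
\end{thm}
\begin{proof}
We work on the event of Theorem \ref{gradient}. Fix $i$ and write $h=h_i$, $J=T_0^i$. All right-hand sides are positive, so we may assume $h\ne0$. As $\Theta_i^0$ satisfies the constraint, $\|\hat\Theta_i\|_1\le\|\Theta_i^0\|_1$. This gives $\|h\|_1\le2M$ and
\[
\|h_{J^c}\|_1=\|(\hat\Theta_i)_{J^c}\|_1
\le\|(\Theta_i^0)_J\|_1-\|(\hat\Theta_i)_J\|_1\le\|h_J\|_1 ,
\]
so that $\|h\|_1\le2\|h_J\|_1$. By (\ref{affine}), $\|V_n^ih\|_\infty=\|\psi_n^i(\Theta_i^0)-\psi_n^i(\hat\Theta_i)\|_\infty<2\gamma_n$. Hence
\[
h^\top V_n^ih<2\gamma_n\|h\|_1\le4\gamma_n\min\{M,\|h_J\|_1\}.
\]
By the definition of the factors, $h^\top V_n^ih$ is at least each of
\[
RE^2\|h\|_2^2,\qquad F_\infty^2\|h\|_\infty^2,\qquad
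\frac{\kappa^2\|h\|_1}{2S^*}\|h_J\|_1,\qquad
\frac{F_q\|h\|_q}{(S^*)^{1/q}}\|h_J\|_1 .
\]
Comparing the first two with $4\gamma_nM$ gives (\ref{slow}). Comparing the last two with $4\gamma_n\|h_J\|_1$ gives (\ref{fast}). The final claim follows from the $l_1$ bound and $\|h\|_q\le\|h\|_1$.
\end{proof}

\section{Variable selection by the Dantzig selector}
\subsection{Estimator for the support}
The support estimator of \cite{F} is $\hat T_n^i=\{j:|\hat\Theta_{ij}|>\gamma_n^{1/2}\}$.

\begin{thm}\label{selection}
Under Assumptions \ref{reg} and \ref{matrix} and condition (\ref{tuning}),
\[
P\big(\hat T_n^i=T_0^i\text{ for all }i\le p\big)\to1 .
\]
\end{thm}
\begin{proof}
Theorem \ref{lq} gives $\max_i\|h_i\|_\infty=O_p(\gamma_n)$, and $\gamma_n\to0$. So with probability tending to one, $\max_i\|h_i\|_\infty\le\gamma_n^{1/2}<K_2/2$. On this event $|\hat\Theta_{ij}|\le\gamma_n^{1/2}$ for $j\notin T_0^i$, while $|\hat\Theta_{ij}|\ge K_2-\gamma_n^{1/2}>\gamma_n^{1/2}$ for $j\in T_0^i$.
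\end{proof}

\subsection{Estimator for drift coefficients after variable selection}
Let $\hat\Theta_i^{(2)}$ be the vector $\theta$ which vanishes outside $\hat T_n^i$ and solves $\psi_n^i(\theta)_{\hat T_n^i}=0$. We fix $i$ and write $J=T_0^i$. If $J$ is empty, Theorem \ref{selection} leaves nothing to prove, so let $J\ne\emptyset$. From the ergodicity and nondegeneracy assumed in \cite{F} we need only the following.

\begin{assumption}\label{ergodic}
For large $n$, the set $J$, the value $\sigma_i^0$ and the functions $\phi_j$, $j\in J$, do not depend on $n$. There is a probability measure $\mu_0^i$ on $\mathbb R^{S_i}$ such that
\[
\frac1{T_n}\int_0^{T_n}f\big((X_s)_J\big)\,ds\to^p\int f\,d\mu_0^i
\]
for every bounded continuous $f$. The matrix
\[
Q^i:=(\sigma_i^0)^{-2}\,\Gamma,\qquad
\Gamma:=\Big(\int\phi_j(x_j)\phi_l(x_l)\,\mu_0^i(dx)\Big)_{j,l\in J},
\]
is invertible.
\end{assumption}

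We use the continuity theorem of Curtiss \cite{Cu}, combined with the Cram\'er--Wold device, in this form. If random vectors $\xi_n\in\mathbb R^d$ and a covariance matrix $\Sigma$ satisfy $Ee^{a^\top\xi_n}\to e^{a^\top\Sigma a/2}$ for every $a\in\mathbb R^d$, then $\xi_n\to^dN(0,\Sigma)$.

\begin{lem}\label{clt}
Under Assumptions \ref{reg} and \ref{ergodic},
\[
G_{J,J}\to^p\Gamma,\qquad Z_J^i\to^dN\big(0,(\sigma_i^0)^2\Gamma\big).
\]
\end{lem}
\begin{proof}
By (\ref{incr}) and the boundedness of $\phi$,
\[
E\Big|G_{jl}-\frac1{T_n}\int_0^{T_n}\phi_j(X_s^j)\phi_l(X_s^l)\,ds\Big|\le C\sqrt{\Delta_n},
\]
which gives the first claim.

Fix $a\in\mathbb R^{S_i}$ and put $\xi_n=a^\top Z_J^i$. The variables $v_n=(\sigma_i^0)^2a^\top G_{J,J}\,a$ are uniformly bounded and converge in probability to $v=(\sigma_i^0)^2a^\top\Gamma a$. Lemma \ref{key}, applied to $a$ and to $2a$ (extended by zeros), gives $Ee^{\xi_n-v_n/2}\to1$ and $Ee^{2\xi_n}=O(1)$. By the Cauchy--Schwarz inequality and bounded convergence,
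\[
\big|Ee^{\xi_n-v/2}-Ee^{\xi_n-v_n/2}\big|^2
\le Ee^{2\xi_n}\cdot E\big[(e^{-v/2}-e^{-v_n/2})^2\big]\to0 .
\]
Thus $Ee^{\xi_n}\to e^{v/2}$, and the continuity theorem applies.
\end{proof}

\begin{thm}\label{normal}
Under Assumptions \ref{reg}, \ref{matrix} and \ref{ergodic} and condition (\ref{tuning}),
\[
\sqrt{T_n}\,\big(\hat\Theta_i^{(2)}-\Theta_i^0\big)_{T_0^i}\,1_{\{\hat T_n^i=T_0^i\}}
\to^dN\big(0,(Q^i)^{-1}\big).
\]
\end{thm}
\begin{proof}
By Theorem \ref{selection} and Lemma \ref{clt}, with probability tending to one $\hat T_n^i=J$ and $G_{J,J}$ is invertible. On this event (\ref{affine}) shows that $\hat\Theta_i^{(2)}$ is uniquely defined and that
\[
\sqrt{T_n}\,\big(\hat\Theta_i^{(2)}-\Theta_i^0\big)_J=(G_{J,J})^{-1}Z_J^i ,
\]
since $\hat\sigma_i$ cancels. By Lemma \ref{clt} and Slutsky's theorem, the limit is centered normal with covariance $(\sigma_i^0)^2\Gamma^{-1}=(Q^i)^{-1}$.
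\end{proof}

\section{Concluding remarks}
In \cite{F} the tuning condition is written as $\gamma_n=O(\log(1+p^2)/\sqrt{T_n})$, which under the assumptions there implies $\gamma_n\to0$. It cannot be meant as an upper bound alone. Indeed, (\ref{affine}) gives
\[
T_n^{-1/2}\|Z^i\|_\infty\le\hat\sigma_i^2\gamma_n+L^2\|h_i\|_1 .
\]
If $\gamma_n=o(T_n^{-1/2})$, the $l_1$ bound in (\ref{fast}) and Assumption \ref{matrix} would force $Z_J^i\to^p0$, contrary to Lemma \ref{clt}. The probability bound in the proof of Lemma 4.2 of \cite{F} tends to zero only if $\gamma_n\sqrt{T_n/\log p}\to\infty$. Hence (\ref{tuning}) covers every tuning sequence to which that proof applies. It also allows $\gamma_n=A\sqrt{\log p/T_n}$, for which Theorem \ref{lq} gives the rate $\sqrt{\log p/T_n}$.

Keeping the residual in one piece removes a delicate step. A separate bound on the discretization error has to control a maximum over all $p$ coordinates. In the proof of Lemma 4.1 of \cite{F}, this maximum is dropped inside an expectation, so an additional argument is needed there. In our proof the union bound comes after the expectation, and the second-moment estimate (\ref{incr}) for a single coordinate is enough.

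Finally, Lemma \ref{key} uses the boundedness of $\phi$, and the compatibility condition is assumed rather than proved. Both hypotheses are those of \cite{F}. For Ornstein--Uhlenbeck processes, whose drift is unbounded, and for the verification of such matrix conditions, we refer to \cite{APP,CMP,DJ,FT}.

\end{document}
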